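\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\oV}{\overline V}
\newcommand{\Vdec}{V_N^{\mathrm{dec}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp lower bound for the mean field approximation\\
of an advertising model with carryover effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the mean field advertising model of Gozzi, Masiero and Rosestolato, 2024 (\cite{GMR}) describes a company with $N$ shops. In the Linear Quadratic case solved there, the optimal control is deterministic and is exactly optimal for every $N$. We add to the reward a function of time and mean goodwill, bounded together with its first two derivatives in the goodwill. Optimal controls remain deterministic, and without carryover the error is $O(\log N/N)$. We prove that for \emph{every} nonzero carryover kernel of the model, and every horizon longer than the maximal delay, there is a smooth, compactly supported perturbation for which the error is exactly of order $N^{-1/2}$. This is the largest possible order in this class, and every decentralized strategy loses at least that much. For analytic kernels the condition on the horizon is also necessary. The proof rests on a stable form of the Titchmarsh convolution theorem, which we derive from the Beurling--Malliavin multiplier theorem.
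\end{abstract}

\textbf{Key words}: Mean field control; Advertising with carryover; Rate of convergence; Titchmarsh convolution theorem; Beurling--Malliavin theorem.

\tableofcontents

\section{Introduction}

In the dynamic advertising models that go back to \cite{VW} and \cite{NA}, a firm spends in order to sustain its sales or its goodwill. In \cite{GM,GMS} the goodwill is random and spending acts on it through a distributed lag, the carryover effect. Gozzi, Masiero and Rosestolato \cite{GMR} add mean field terms to this model, and propose the resulting control problem as a description of a company that runs many shops. They solve it for rewards that are linear in the state and quadratic in the control (the LQ case), by showing that a deterministic control is optimal. The corresponding game is studied in \cite{RR}. A company with finitely many stores, driven by a common noise, is treated in \cite{dFGSW}.

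In the LQ case the deterministic control is exactly optimal for $N$ shops with independent noises, whatever $N$ is. We ask how much of this survives when a smooth term $\Psi(t,m)$, depending on time and on the mean goodwill, is added to the reward. The reduction to deterministic controls made in \cite{GMR} still applies. An elementary estimate shows that the $N$-shop value $V_N$ is within $O(N^{-1/2})$ of the mean field value $\oV$.

Without delay, that estimate is far from optimal. For interactions through the mean, the question is one of vanishing viscosity (see \cite{DDJ} and \cite[Section 1.3]{CD1}). For uniformly convex Hamiltonians the sharp rate is then $\log N/N$, by \cite{CD1,CD2,CG}; see also \cite{QSTY}. Even for costs that are only Lipschitz in the Wasserstein distance, the sharp exponent on the one-dimensional torus is $4/7$, by \cite{Munoz}. Convex problems, and the comparison with distributed controls, are studied in \cite{JL}. For path-dependent problems, \cite{LT} gives upper bounds, and a lower bound in discrete time that uses the full law of the path. These works do not determine what a delay in the control does to the rate.

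We show that any carryover at all rules out an improvement of the elementary estimate. Let $b_1$ be any nonzero, nonnegative, square integrable kernel on $[-d,0]$, and let the horizon satisfy $T>d$. For any LQ coefficients and initial data we construct $\Psi\in C_c^\infty$ such that
\[
cN^{-1/2}\le V_N-\oV\le CN^{-1/2}\qquad\text{for all large }N
\]
(Theorem \ref{thm:main}). The kernel may be arbitrarily small or irregular, and advertising may have an immediate effect as well. Strategies in which each shop observes only its own noise, deterministic ones included, lose at least $cN^{-1/2}$. This is a worst-case statement: $\Psi$ depends on time, on the kernel and on the initial data. If instead $T\le d$ and $b_1$ is analytic on $(-d,0]$, the error is $o(N^{-1/2})$ for every admissible $\Psi$.

That small noise expansions deteriorate where the optimal trajectory is not unique goes back to Fleming \cite{Fleming}. Our example has two optimal plans that agree on an initial interval, and yet give different values to a shock occurring in that interval. The planner can then observe the average shock at no cost before choosing between them. Such plans exist because a shock cannot be reproduced, even approximately, by a short burst of spending. Proving this for an arbitrary kernel is the main difficulty. It requires a stable form of the theorem of Titchmarsh \cite{Titchmarsh}, Theorem \ref{thm:T}, for which we know no reference.

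We proceed as follows.
\begin{itemize}
\item Section \ref{sec:form} sets up the two problems, reduces them to the mean goodwill and gives the elementary bounds.
\item Section \ref{sec:carry} proves the convolution inequality and applies it to the carryover kernel.
\item Section \ref{sec:lower} constructs the reward and proves the lower bound.
\item Section \ref{sec:fast} shows that neither $b_1\ne0$ nor $T>d$ can be dropped.
\end{itemize}

\section{Formulation of the problem}\label{sec:form}

Fix $T,d,\sigma>0$, a discount rate $r\ge0$ and $x\in\R$. In \cite{GMR} the goodwill satisfies
\begin{equation}\label{eq:state}
dX(t)=\Big[a_0X(t)+a_1\E X(t)+b_0u(t)+\int_{-d}^0b_1(\xi)u(t+\xi)\,d\xi\Big]dt+\sigma\,dW(t),
\end{equation}
with $X(0)=x$ and $u=\delta$ on $[-d,0)$. The control $u$ is real valued, square integrable and progressively measurable for the filtration of the Brownian motion $W$.

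\begin{assumption}\label{ass:dyn}
$a_0,a_1\in\R$, $b_0\ge0$, $b_1\in L^2([-d,0];\R^+)$ and $\delta\in L^2([-d,0];\R)$.
\end{assumption}

The mean field value $\oV$ is the supremum of
\begin{equation}\label{eq:J}
J(u)=\E\Big[\int_0^Te^{-rt}f\big(t,X(t),\E X(t),u(t),\E u(t)\big)\,dt+e^{-rT}g\big(X(T),\E X(T)\big)\Big].
\end{equation}

\begin{assumption}\label{ass:rew}
The rewards are
\begin{align*}
f(t,x,m,u,z)&=\alpha_0x-\alpha_1m-\beta_0u-\gamma_0u^2-\beta_1z-\gamma_1z^2+\Psi(t,m),\\
g(x,m)&=\lambda_0x-\lambda_1m,
\end{align*}
where
\begin{enumerate}
\item $\alpha_0,\alpha_1,\beta_0,\beta_1,\lambda_0,\lambda_1\in\R$ and $\gamma_0,\gamma_1>0$;
\item $\Psi$, $\partial_m\Psi$ and $\partial_m^2\Psi$ are bounded and continuous on $[0,T]\times\R$.
\end{enumerate}
\end{assumption}

The case $\Psi=0$ is the one solved in \cite[Section 4]{GMR}.

In the problem with $N$ shops, the goodwill $X^i$ of shop $i$ solves \eqref{eq:state} with its own control $u^i$, with its own Brownian motion $W^i$, and with $\bar X=\frac1N\sum_jX^j$ in place of $\E X$. The $W^i$ are independent, and all shops have the initial data $x,\delta$. With $\bar u=\frac1N\sum_ju^j$, the planner maximizes
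\[
J_N=\frac1N\sum_{i=1}^N\E\Big[\int_0^Te^{-rt}f\big(t,X^i(t),\bar X(t),u^i(t),\bar u(t)\big)\,dt+e^{-rT}g\big(X^i(T),\bar X(T)\big)\Big].
\]
Let $V_N$ be the supremum over square integrable controls that are progressively measurable for the filtration of $(W^1,\dots,W^N)$. Let $\Vdec$ be the supremum over \emph{decentralized} controls, for which each $u^i$ is adapted to $W^i$ alone. Constants $c,C>0$ may depend on all the data, but never on $N$ or on the controls.

\medskip

Both problems reduce to problems for the mean goodwill. Set $a=a_0+a_1$ and $\gamma=\gamma_0+\gamma_1$. Let $b(s)=b_1(-s)$ on $[0,d]$ and $b=0$ elsewhere. The response of the mean goodwill to spending is given by
\[
k(s)=e^{as}\Big(b_0+\int_0^se^{-a\xi}b(\xi)\,d\xi\Big)\mathbf 1_{s\ge0},
\qquad Kv(t)=\int_0^tk(t-s)v(s)\,ds .
\]
On $L^2(0,T)$ we use the inner product $\langle v,w\rangle=\int_0^Te^{-rt}vw\,dt$ and its norm $\|\cdot\|$. Since $k\in H^1(0,T)$,
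\begin{equation}\label{eq:holder}
Kv(0)=0,\qquad |Kv(t)-Kv(t')|\le C\|v\|\,|t-t'|^{1/2}.
\end{equation}

If $\Psi=0$ and $u$ is deterministic, $J(u)$ is a continuous affine function of $u$ minus $\gamma\|u\|^2$. Hence it equals $J^\circ-\gamma\|u-u^\circ\|^2$ for some $J^\circ\in\R$ and $u^\circ\in L^2(0,T)$. This $u^\circ$ is the optimal control found in \cite{GMR}. We call $m^\circ$ its mean goodwill, which is continuous. For general $\Psi$ put
\[
\Phi(y)=\int_0^Te^{-rt}\Psi\big(t,m^\circ(t)+y(t)\big)\,dt,\qquad
I(v)=\Phi(Kv)-\gamma\|v\|^2,\qquad I^*=\sup_{L^2(0,T)}I .
\]
Since $\E X=m^\circ+K(\E u-u^\circ)$, we have
\begin{equation}\label{eq:redMF}
J(u)=J^\circ+I(\E u-u^\circ)-\gamma_0\,\E\|u-\E u\|^2 .
\end{equation}
This is the argument of \cite[Proposition 4.4]{GMR}. It shows that $\oV=J^\circ+I^*$, and that the optimal controls are exactly the deterministic functions $u^\circ+v$ with $v$ a maximizer of $I$.

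For $N$ shops we write
\[
v=\bar u-u^\circ,\qquad \eps=\frac\sigma{\sqrt N},\qquad B=\frac1{\sqrt N}\sum_iW^i,\qquad Z(t)=\int_0^te^{a(t-s)}dB(s).
\]
Averaging the state equations gives $\bar X=m^\circ+Kv+\eps Z$, and therefore
\begin{equation}\label{eq:redN}
J_N=J^\circ+\E\Big[\Phi(Kv+\eps Z)-\gamma\|v\|^2-\frac{\gamma_0}N\sum_i\|u^i-\bar u\|^2\Big].
\end{equation}
In particular $V_N=\oV$ when $\Psi=0$. In general $\Phi$ is Lipschitz for $\|\cdot\|$, and
\begin{equation}\label{eq:taylor}
\big|\Phi(y+y')-\Phi(y)-\langle\partial_m\Psi(\cdot,m^\circ+y),y'\rangle\big|\le C\|y'\|^2 .
\end{equation}
We abbreviate $\psi_v(t)=\partial_m\Psi(t,m^\circ(t)+Kv(t))$.

\begin{proposition}\label{prop:easy}
Under Assumptions \ref{ass:dyn} and \ref{ass:rew}, for all $N\ge1$,
\[
-\frac CN\le V_N-\oV\le\frac C{\sqrt N},\qquad |\Vdec-\oV|\le\frac CN .
\]
\end{proposition}

\begin{proof}
Give all shops the same deterministic control. By \eqref{eq:redN}, \eqref{eq:taylor} and $\E Z=0$, we get $V_N\ge\Vdec\ge\oV-C\eps^2$. Since $\Phi$ is Lipschitz, \eqref{eq:redN} also gives $V_N\le\oV+C\eps$.

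For decentralized controls let $D=\frac1N\sum_i\E\|u^i-\E u^i\|^2$. By independence,
\[
\E\|v-\E v\|^2=\frac DN,\qquad \frac1N\sum_i\E\|u^i-\bar u\|^2\ge\Big(1-\frac1N\Big)D .
\]
Using \eqref{eq:taylor} at $y=K\E v$ we obtain
\[
J_N\le J^\circ+I(\E v)+C\Big(\frac DN+\eps^2\Big)-\gamma_0\Big(1-\frac1N\Big)D .
\]
For large $N$ this is at most $\oV+C\eps^2$. The remaining values of $N$ are covered by enlarging $C$.
\end{proof}

\section{Carryover effect of advertising: a shock cannot be reproduced by early spending}\label{sec:carry}

\subsection{A stable form of the Titchmarsh theorem}

Functions are extended by zero outside their interval of definition. Let $\rho\in L^1(0,\infty)$ have $0$ in its support. The theorem of Titchmarsh says that if $u\in L^1(0,\ell)$ and $\rho*u=0$ on $(0,\ell)$, then $u=0$. We need to know that $\int u$ is small when $\rho*u$ is small, with no a priori bound on $u$.

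\begin{theorem}\label{thm:T}
Let $\rho\in L^1(0,\infty)$ with $0\in\supp\rho$, and let $0<h<\ell$. There is $C=C(\rho,h,\ell)$ such that
\[
\Big|\int_0^hu(t)\,dt\Big|\le C\,\|\rho*u\|_{L^1(0,\ell)}\qquad\forall u\in L^1(0,h).
\]
\end{theorem}

The inequality fails for $h=\ell$, as $u=n\mathbf 1_{[\ell-1/n,\ell]}$ shows.

Write $\hat u(z)=\int e^{izt}u(t)\,dt$ and $P_y(x)=y/(\pi(x^2+y^2))$. We use three classical facts. For the first two see \cite[Chapter III]{Koosis}. The third is the Beurling--Malliavin multiplier theorem \cite{BM}, in the form stated in \cite{MNH}.

\begin{enumerate}[(F1)]
\item If an entire function $F$ is bounded in a horizontal half-plane, then in that half-plane $\log|F|$ is at most the Poisson integral of its boundary values.
\item Let $\rho$ have compact support, with $\min\supp\rho=0$ and $\|\rho\|_{L^1}=1$. Then $G=-\log|\hat\rho|$ is nonnegative on $\{\im z\ge0\}$, and for $z=x+iy$ with $y>0$,
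\[
G(z)=\int_\R P_y(x-t)G(t)\,dt+\sum_\zeta\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big| .
\]
Here $\zeta$ runs over the zeros of $\hat\rho$ in the upper half-plane, with multiplicity. Both $\int G(t)(1+t^2)^{-1}dt$ and $\sum_\zeta\im\zeta\,(1+|\zeta|^2)^{-1}$ are finite. There is no term linear in $y$ because $\min\supp\rho=0$.
\item Let $w\colon\R\to[0,\infty)$ be Lipschitz with $\int w(x)(1+x^2)^{-1}dx<\infty$. For every $\theta>0$ there is a nonzero $\omega\in L^2(0,\theta)$ with $|\hat\omega|\le e^{-w}$ on $\R$.
\end{enumerate}

The next lemma provides the weight for (F3). It is a variant of Beurling's minimum principle \cite{Beurling} and of Sj\"ogren's weak type estimate \cite{Sjogren}. We give a direct proof.

\begin{lemma}\label{lem:graph}
Let $\nu$ be a positive measure on $\C$ with $\int(1+|\zeta|^2)^{-1}d\nu<\infty$, and let $\theta,Y_0>0$. There is a $1$-Lipschitz function $Y\colon\R\to[Y_0,\infty)$ such that
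\[
\int_\R\frac{Y(x)}{1+x^2}\,dx<\infty
\qquad\text{and}\qquad
\int\frac{d\nu(\zeta)}{(|x-\zeta|+Y(x))^2}\le\theta\quad\forall x\in\R .
\]
\end{lemma}

\begin{proof}
For $y>0$ let $Q(x,y)=\int(|x-\zeta|+y)^{-2}d\nu(\zeta)$. This function is finite and continuous, and it decreases to $0$ as $y\to\infty$. Set
\[
Y(x)=\min\{y\ge Y_0:Q(x,y)\le\theta\}.
\]
Since $Q(x',y+|x-x'|)\le Q(x,y)$, the function $Y$ is $1$-Lipschitz. Moreover $Q(x,Y(x))=\theta$ wherever $Y(x)>Y_0$. It remains to prove integrability.

Let $E_j=\{x:2^j\le|x|<2^{j+1},\ Y(x)>Y_0\}$, and let $\nu_j$ be the restriction of $\nu$ to the annulus $\{2^{j-1}\le|\zeta|\le2^{j+2}\}$. If $x\in E_j$ and $\zeta$ lies outside this annulus, then $|x-\zeta|\ge(2^j+|\zeta|)/3$. By dominated convergence, for all large $j$,
\begin{equation}\label{eq:local}
\int\frac{d\nu_j(\zeta)}{(|x-\zeta|+Y(x))^2}\ge\frac\theta2\qquad\forall x\in E_j .
\end{equation}
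Fix such a $j$, with $E_j$ of positive measure. Let $d\mathfrak m=Y\mathbf 1_{E_j}dx$ and
\[
U(x)=\int\frac{d\mathfrak m(x')}{(|x-x'|+Y(x)+Y(x'))^2}.
\]
By symmetry, $\int U\,d\mathfrak m$ is at most twice the contribution of the pairs with $Y(x)\le Y(x')$. Thus
\[
\int U\,d\mathfrak m\le2\int\!\!\int_\R\frac{Y(x')\,dx}{(|x-x'|+Y(x'))^2}\,d\mathfrak m(x')=4\,\mathfrak m(\R).
\]
So the set $E'=\{x\in E_j:U(x)\le8\}$ has $\mathfrak m(E')\ge\mathfrak m(\R)/2$.

Given $\zeta\in\C$, put $q(x)=|x-\zeta|+Y(x)$ and pick $x_0\in E'$ with $q(x_0)\le2\inf_{E'}q$. For $x\in E'$,
\[
|x-x_0|+Y(x)+Y(x_0)\le q(x)+q(x_0)\le3q(x).
\]
Hence $\int_{E'}q^{-2}d\mathfrak m\le9U(x_0)\le72$, for every $\zeta$. Integrating \eqref{eq:local} over $E'$ against $\mathfrak m$ gives
\[
\frac\theta4\int_{E_j}Y\,dx\le72\,\nu_j(\C).
\]
The conclusion follows because $\sum_{j\ge0}4^{-j}\nu_j(\C)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:T}]
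We may replace $\rho$ by $\rho\mathbf 1_{[0,\ell]}$ and normalize it, so that (F2) applies. Put $\theta=(\ell-h)/5$.

\emph{Step 1: heights at which $\hat\rho$ is not too small.}
Let $\nu$ be the measure $G(t)dt$ on $\R$ plus a mass $8\im\zeta$ at each zero $\zeta$. We claim that
\begin{equation}\label{eq:avg}
\int_\R P_y(x-s)\,G(s+iy)\,ds\le y\int\frac{d\nu(\zeta)}{|x-\zeta|^2+y^2}\qquad\forall x\in\R,\ y>0 .
\end{equation}
The first term in (F2) contributes $\int P_{2y}(x-t)G(t)\,dt$, and $P_{2y}(x)\le y/(x^2+y^2)$. For the zeros we use the identity
\[
\int_\R P_y(x-s)\log|s-\alpha+i\beta|\,ds=\log\big|x-\alpha+i(y+|\beta|)\big|,\qquad\alpha,\beta\in\R .
\]
For a zero $\zeta=\alpha+i\beta$ let $D=y+|y-\beta|$. Then $D\ge\max(y,\beta)$ and $(2y+\beta)^2-D^2\le8y\beta$. So this zero contributes
\[
\frac12\log\frac{(x-\alpha)^2+(2y+\beta)^2}{(x-\alpha)^2+D^2}
\le\frac{4y\beta}{(x-\alpha)^2+D^2}
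\le\frac{8y\beta}{|x-\zeta|^2+y^2}.
\]
This proves \eqref{eq:avg}. Let $Y$ be given by Lemma \ref{lem:graph} with $Y_0=2/\theta$. Then
\begin{equation}\label{eq:avg2}
\int_\R P_y(x-s)\,G(s+iy)\,ds\le2\theta y\qquad\text{when }y=Y(x).
\end{equation}

\emph{Step 2: the multiplier.}
Choose $R$ with $\ell\int_{-R}^RP_1\ge\ell-\theta$, and let $c_R^{-1}=2\pi(1+(R+1)^2)$. By (F3) there is a nonzero $\omega\in L^2(0,\theta)$ with $|\hat\omega|\le\exp(-\ell Y/c_R)$ on $\R$.

Let $y=Y(x)$. Since $Y\ge y/2$ on $[x-y/2,x+y/2]$, we have $\int P_y(s-t)Y(t)\,dt\ge c_Ry$ whenever $|s-x|\le Ry$. By (F1),
\begin{equation}\label{eq:omega}
|\hat\omega(s+iy)|\le1\quad\forall s\in\R,\qquad
|\hat\omega(s+iy)|\le e^{-\ell y}\quad\text{if }|s-x|\le Ry .
\end{equation}
Note that $\omega$ does not depend on $u$.

\emph{Step 3: a bound on the real line.}
Let $u\in L^1(0,h)$ be such that $\varphi=(\rho*u)\mathbf 1_{[0,\ell]}$ satisfies $\|\varphi\|_{L^1}\le1$. The function $F=\hat u\hat\omega$ is the transform of an integrable function supported in $[0,h+\theta]$. So $|F|$ attains its maximum $M$ over $\R$ at some point $x_0$. We show that $M<1$.

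Suppose that $M\ge1$, and let $y=Y(x_0)$. The function $\hat\rho F-\hat\varphi\hat\omega$ is the transform of an integrable function with compact support in $[\ell,\infty)$, and it is bounded by $2M$ on $\R$. By (F1),
\[
|(\hat\rho F)(s+iy)|\le|\hat\omega(s+iy)|+2Me^{-\ell y}.
\]
By \eqref{eq:omega} this is at most $3M$ for every $s$, and at most $3Me^{-\ell y}$ for $|s-x_0|\le Ry$. Therefore
\begin{equation}\label{eq:up}
\int_\R P_y(x_0-s)\log|(\hat\rho F)(s+iy)|\,ds\le\log(3M)-(\ell-\theta)y .
\end{equation}
On the other hand, $e^{-i(h+\theta)z}F(z)$ is bounded on $\{\im z\le y\}$, so (F1) gives
\begin{equation}\label{eq:down}
\log M\le(h+\theta)y+\int_\R P_y(x_0-s)\log|F(s+iy)|\,ds .
\end{equation}
Since $\log|F|=\log|\hat\rho F|+G$, inequalities \eqref{eq:avg2}, \eqref{eq:up} and \eqref{eq:down} yield
\[
0\le\log3-(\ell-h-4\theta)y=\log3-\theta y\le\log3-2,
\]
which is false.

\emph{Step 4: conclusion.}
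We have $|F|\le1$ on $\R$, hence $|F(z)|\le e^{\ell|z|}$ on $\C$ by (F1). Fix a circle $|z|=R_1$ that contains no zero of $\hat\omega$. By the maximum principle,
\[
|\hat u(0)|\le\frac{e^{\ell R_1}}{\min_{|z|=R_1}|\hat\omega(z)|}.
\]
The right-hand side does not depend on $u$, and the theorem follows by homogeneity.
\end{proof}

\subsection{Application to the carryover kernel}

A unit shock at time $0$ changes the mean goodwill at time $s$ by $e^{as}$. A unit of spending at time $t$ changes it by $k(s-t)$. We now find a weight $\mu$ on future goodwill that detects the shock but no early spending.

\begin{proposition}\label{prop:mu}
Let Assumption \ref{ass:dyn} hold, with $b_1\ne0$ and $T>d$. There exist $0<h<t_1<T$ and $\mu\in C_c^\infty((t_1,T))$ such that, setting
\begin{equation}\label{eq:vstar}
v_*(t)=\frac{e^{rt}}{2\gamma}\int_t^Tk(s-t)\mu(s)\,ds ,
\end{equation}
we have
\begin{enumerate}[(a)]
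\item $v_*=0$ on $[0,h]$;
\item $\int_0^Te^{as}\mu(s)\,ds=1$;
\item $Kv_*>0$ on $[t_1,T]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Decreasing $d$ if necessary, we may assume that $d=\max\supp b$. Let $\tau=\min\supp b$, so that $\tau<d$. The function $k_0(s)=e^{-as}k(s)$ is nonnegative, and positive for $s>\tau$. It equals a constant $\kappa>0$ for $s\ge d$, and is smaller than $\kappa$ for $s<d$. Choose $h>0$ with $\tau+3h<d$ and $d+2h<T$. Put $t_1=\tau+2h$ and $t_2=\tau+3h$.

\emph{Step 1: the constant $1$ is not in the closure of $\{k_0*u:u\in L^1(0,2h)\}$ in $L^1(t_2,T)$.}
Suppose that $k_0*u_n\to1$ in $L^1(t_2,T)$. On $(d+2h,T)$ we have $k_0*u_n=\kappa\int u_n$, so $\kappa\int u_n\to1$. It follows that
\[
s\longmapsto\int_0^{2h}\big(\kappa-k_0(s-t)\big)u_n(t)\,dt
\]
tends to $0$ in $L^1(t_2,d+2h)$. We now reverse time. Let
\[
\rho(\xi)=\kappa-k_0(d-\xi)\ \text{ on }(0,d),\qquad \check u_n(t)=u_n(2h-t),\qquad \ell=d+2h-t_2\in(2h,d).
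\]
For $\xi\in(0,\ell)$, the integral above at $s=d+2h-\xi$ equals $(\rho*\check u_n)(\xi)$. Thus $\rho*\check u_n\to0$ in $L^1(0,\ell)$. Since $\rho>0$ on $(0,d)$, Theorem \ref{thm:T} gives $\int u_n\to0$, a contradiction.

\emph{Step 2: a smooth weight.}
By Step 1 and the Hahn--Banach theorem, there is $\mu_0\in L^\infty(t_2,T)$ with
\[
\int\mu_0=1,\qquad\int k_0(s-t)\mu_0(s)\,ds=0\quad\forall t\in[0,2h].
\]
The second identity holds for every $t$ by continuity. Take $\chi\in C_c^\infty((0,h))$ with integral $1$, and let $\mu_1(s)=\int\chi(\xi)\mu_0(s+\xi)\,d\xi$. Then $\mu_1\in C_c^\infty((t_1,T))$ and $\int\mu_1=1$. The continuous function $p_1(t)=\int k_0(s-t)\mu_1(s)\,ds$ vanishes on $[0,h]$.

\emph{Step 3: positivity.}
Take a nonzero $\phi\ge0$ in $C_c^\infty((d+h,d+2h))$. Integration by parts gives
\[
p_2(t)\coloneqq-\int k_0(s-t)\phi'(s)\,ds=b_0\phi(t)+\int e^{-a(s-t)}b(s-t)\phi(s)\,ds\ge0 .
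\]
The function $p_2$ is continuous and vanishes on $[0,h]$. If $\phi(s_0)>0$, then $p_2$ is positive at $s_0-d\in(h,2h)$, because $d\in\supp b$.

For $L>0$ set $\mu(s)=e^{-as}(\mu_1(s)-L\phi'(s))$. Then $v_*=v_1+Lv_2$, where $v_j(t)=e^{(r-a)t}p_j(t)/(2\gamma)$. Properties (a) and (b) hold for every $L$. Since $k(s-t)>0$ when $s\ge t_1$ and $t<2h$, the continuous function $Kv_2$ is positive on $[t_1,T]$. Hence (c) holds for $L$ large.
\end{proof}

\section{The lower bound for smooth perturbations of the LQ case}\label{sec:lower}

\subsection{The result and the strategy of proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:dyn} hold, with $b_1\ne0$ and $T>d$. Fix any coefficients as in item 1 of Assumption \ref{ass:rew}, and any $\eps_0>0$. There is $\Psi\in C_c^\infty((0,T)\times\R)$, with $|\Psi|+|\partial_m\Psi|\le\eps_0$, for which the following hold.
\begin{enumerate}
\item The mean field problem has exactly two optimal controls. They are deterministic, and they coincide on an interval $[0,h]$ with $h>0$.
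\item There are $c,C>0$ such that, for all large $N$,
\[
\frac c{\sqrt N}\le V_N-\oV\le\frac C{\sqrt N},\qquad
\frac c{\sqrt N}\le V_N-\Vdec\le\frac C{\sqrt N}.
\]
\end{enumerate}
\end{theorem}

Throughout this section $h,t_1,\mu,v_*$ are as in Proposition \ref{prop:mu}. By \eqref{eq:vstar} and Fubini's theorem, $\int_0^T\mu\,Kv\,dt=2\gamma\langle v_*,v\rangle$. Hence
\begin{equation}\label{eq:square}
\pm\int_0^T\mu\,Kv\,dt-\gamma\|v\|^2=\gamma\|v_*\|^2-\gamma\|v\mp v_*\|^2 .
\end{equation}
So the two linear rewards $\pm\mu(t)y$ have the optimal controls $\pm v_*$ and the same value. By (c), the trajectories $\pm Kv_*$ lie on opposite sides of zero on $[t_1,T]$. We glue the two rewards into one, with a barrier at zero that prevents switching between them. Then (a) lets the planner postpone the choice until time $h$, and (b) makes the postponement profitable.

\subsection{Construction of the reward}

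The function $y_0$ in the next lemma will absorb the lack of smoothness of $m^\circ$.

\begin{lemma}\label{lem:well}
There exist $\eta>0$ and $\Psi_0\in C_c^\infty((0,T)\times\R)$ with the following property. For every continuous $y_0$ with $|y_0|\le\eta$ and $\int\mu y_0=0$, the maximizers of
\[
I_0(v)=\int_0^T\Psi_0\big(t,y_0(t)+Kv(t)\big)\,dt-\gamma\|v\|^2
\]
are exactly $v_*$ and $-v_*$, and
\begin{equation}\label{eq:slope}
\partial_y\Psi_0\big(t,y_0(t)\pm Kv_*(t)\big)=\pm\mu(t)\qquad\forall t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Let $6\eta=\min_{[t_1,T]}Kv_*$. Let $\Gamma\subset(t_1,T)$ be a compact interval containing $\supp\mu$. Take $\chi\in C_c^\infty((t_1,T))$ with $\chi\ge0$ and $\chi=1$ on $\Gamma$. The set
\[
\mathcal B=\big\{v:\gamma\|v\|^2\le\|\mu\|_{L^1}(\eta+\|Kv\|_\infty)\big\}
\]
contains $\pm v_*$, since $2\gamma\|v_*\|^2=\int\mu\,Kv_*$. By \eqref{eq:holder} it is bounded, and there are $R>0$ and $l\in(0,|\Gamma|]$ such that every $v\in\mathcal B$ satisfies
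\[
\eta+\|Kv\|_\infty<R,\qquad |Kv(t)-Kv(t')|\le\eta\quad\text{if }|t-t'|\le l .
\]
Choose $A_1\in C_c^\infty(\R)$ with $0\le A_1(y)\le|y|$ everywhere and $A_1(y)=|y|$ for $\eta\le|y|\le R$. Choose $A_2\in C_c^\infty((-5\eta,5\eta))$ with $A_2\ge0$ and $A_2=1$ on $[-4\eta,4\eta]$. Fix $\Lambda>R\|\mu\|_{L^1}/l$ and set
\[
\Psi_0(t,y)=\mu(t)A_1(y)-\Lambda\chi(t)A_2(y).
\]

On $[t_1,T]$ we have $5\eta\le\pm(y_0\pm Kv_*)<R$. This gives \eqref{eq:slope}. Together with \eqref{eq:square} and $\int\mu y_0=0$, it also gives $I_0(\pm v_*)=\gamma\|v_*\|^2>0$.

Now let $I_0(v)\ge0$. Since $\Psi_0(t,y)\le|\mu(t)||y|$, we have $v\in\mathcal B$. Suppose that $|y_0+Kv|\le\eta$ at some point of $\Gamma$. Then $|Kv|\le3\eta$, and so $|y_0+Kv|\le4\eta$, on a subinterval of $\Gamma$ of length $l$. This gives $I_0(v)\le R\|\mu\|_{L^1}-\Lambda l<0$, a contradiction.

Therefore $\eta<\pm(y_0+Kv)<R$ on all of $\Gamma$, for one choice of the sign. With that sign, \eqref{eq:square} gives
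\[
I_0(v)\le\pm\int_0^T\mu\,Kv\,dt-\gamma\|v\|^2=\gamma\|v_*\|^2-\gamma\|v\mp v_*\|^2 .
\]
Hence $\pm v_*$ are the only maximizers.
\end{proof}

\subsection{Back to the problem with $N$ shops}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\varrho\in(0,1)$. Choose $\tilde m\in C^\infty([0,T])$ such that $y_0=(m^\circ-\tilde m)/\varrho$ satisfies $|y_0|\le\eta$ and $\int\mu y_0=0$. To obtain it, approximate $m^\circ$ uniformly by a polynomial and add a small multiple of $e^{at}$, using (b). Define
\[
\Psi(t,m)=\varrho^2e^{rt}\,\Psi_0\Big(t,\frac{m-\tilde m(t)}\varrho\Big).
\]
Then $\Psi\in C_c^\infty((0,T)\times\R)$. Since $\Psi_0$ does not depend on $\varrho$, we can fix $\varrho$ so small that $|\Psi|+|\partial_m\Psi|\le\eps_0$.

We have $I(\varrho v)=\varrho^2I_0(v)$. By \eqref{eq:redMF} and Lemma \ref{lem:well}, the optimal controls are $u^\circ\pm\varrho v_*$. They are distinct by (c), and they coincide on $[0,h]$ by (a). This proves the first statement.

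For the second, let
\[
\Xi=\int_0^he^{-as}dB(s),\qquad S=\sgn\Xi,
\]
and give every shop the control $u^\circ+S\varrho v_*$. This control is admissible, because $v_*$ vanishes on $[0,h]$ and $S$ is known at time $h$. With $v=S\varrho v_*$ we have $I(v)=I^*$ almost surely, and $e^{-rt}\psi_v(t)=S\varrho\mu(t)$ by \eqref{eq:slope}. Hence \eqref{eq:redN} and \eqref{eq:taylor} give
\[
V_N\ge\oV+\eps\varrho\int_0^T\mu(t)\,\E[SZ(t)]\,dt-C\eps^2 .
\]
On the support of $\mu$ we have $t>h$, so $\E[SZ(t)]=e^{at}\,\E|\Xi|$. By (b),
\[
V_N-\oV\ge\frac{\sigma\varrho}{\sqrt N}\Big(\frac2\pi\int_0^he^{-2as}ds\Big)^{1/2}-\frac CN .
\]
The other three inequalities now follow from Proposition \ref{prop:easy}.
\end{proof}

\section{Faster rates without carryover or with a short horizon}\label{sec:fast}

\subsection{The case without carryover}

The rate in the next proposition is that of \cite{QSTY,CD1,CD2,CG}. We include a short proof that covers our drift, discount and time dependence. It corrects the control using the future of the noise, an idea that also appears in \cite{Munoz}.

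\begin{proposition}\label{prop:nodelay}
Let Assumptions \ref{ass:dyn} and \ref{ass:rew} hold, with $b_1=0$. Then $|V_N-\oV|\le C\log N/N$ for $N\ge2$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:easy} we only need an upper bound on $V_N$. If $b_0=0$, then $K=0$ and \eqref{eq:taylor} gives $V_N\le\oV+C\eps^2$. Let $b_0>0$ and set
\[
\xi(t)=\int_t^T\frac{e^{-as}\,dB(s)}{s+1/N},\qquad
\zeta(t)=\frac1N\int_0^t\frac{e^{-as}\,dB(s)}{s+1/N},\qquad
w(t)=\frac{e^{at}\xi(t)}{b_0}.
\]
The stochastic Fubini theorem gives $Kw(t)=Z(t)+e^{at}\big(t\xi(t)-\zeta(t)\big)$. Moreover $\E\|\xi\|^2\le C\log N$ and $\E\|\zeta\|^2\le C/N$.

Take any admissible controls, with $v=\bar u-u^\circ$. On every path $I^*\ge I(v+\eps w)$. In this expression we remove $\zeta$ by the Lipschitz property of $\Phi$, apply \eqref{eq:taylor} at $y=Kv+\eps Z$, and expand $\|v+\eps w\|^2$. The terms linear in $\xi$ have mean zero, since $\xi(t)$ is centered and independent of the information at time $t$. Hence
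\[
I^*\ge\E\big[\Phi(Kv+\eps Z)-\gamma\|v\|^2\big]-C\eps\,\E\|\zeta\|-C\eps^2\,\E\|\xi\|^2 .
\]
The claim follows from \eqref{eq:redN}.
\end{proof}

\subsection{The case of an analytic kernel and a short horizon}

We say that $b_1$ is analytic on $(-d,0]$ if it extends to a real analytic function on $(-d,\vartheta)$ for some $\vartheta>0$. Uniform, polynomial and truncated exponential lags are examples.

\begin{proposition}\label{prop:short}
Let Assumptions \ref{ass:dyn} and \ref{ass:rew} hold, with $T\le d$ and $b_1$ analytic on $(-d,0]$. Then $V_N-\oV=o(N^{-1/2})$.
\end{proposition}

\begin{proof}
\emph{Step 1: two maximizers $v,v'$ of $I$ that agree on some $[0,h]$, $h>0$, are equal.}
A maximizer satisfies the first order condition
\[
2\gamma e^{-rt}v(t)=\int_t^Tk(s-t)e^{-rs}\psi_v(s)\,ds,
\]
so it is continuous. Take $h$ maximal and suppose that $h<T$. The function $q(s)=e^{-rs}(\psi_v-\psi_{v'})(s)$ vanishes on $[0,h]$, and $|q(s)|\le C\int_h^s|v-v'|$ for $s\ge h$.

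The restriction of $k$ to $[0,d)$ has an analytic extension $k^\sharp$ to $(-\vartheta,d)$. Because $T\le d$, the function $t\mapsto\int_h^Tk^\sharp(s-t)q(s)\,ds$ is analytic on $(0,h+\vartheta)$. It vanishes on $(0,h)$, hence identically. So for $t$ slightly larger than $h$,
\[
2\gamma e^{-rt}(v-v')(t)=-\int_h^tk^\sharp(s-t)q(s)\,ds .
\]
By Gronwall's lemma $v=v'$ on a larger interval, a contradiction.

\emph{Step 2: a stable version.}
Write $\Delta(v)=I^*-I(v)$, and fix $h\in(0,T)$ and $\eta>0$. Suppose that $v_n=v_n'$ on $[0,h]$ and $\Delta(v_n)+\Delta(v_n')\to0$. Both sequences are bounded. Along a subsequence they converge weakly, and $Kv_n,Kv_n'$ converge uniformly by \eqref{eq:holder}. The weak limits maximize $I$ and agree on $[0,h]$, so they are equal by Step 1. This applies to every subsequence, so $\|\psi_{v_n}-\psi_{v_n'}\|\to0$. Since $\partial_m\Psi$ is bounded, there is therefore $C_{h,\eta}$ such that
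\begin{equation}\label{eq:stable}
\|\psi_v-\psi_{v'}\|\le\eta+C_{h,\eta}\big(\Delta(v)+\Delta(v')\big)^{1/2}\qquad\text{whenever }v=v'\text{ on }[0,h].
\end{equation}

\emph{Step 3: reflection.}
Take any admissible controls, and let $v=\bar u-u^\circ$ and $D=\E\Delta(v)$. Write $Z=Z_1+Z_2$, where $Z_1(t)=\int_0^{t\wedge h}e^{a(t-s)}dB(s)$. Then $\E\|Z_1\|\le C\sqrt h$.

Let $v'$ be obtained by evaluating $v$ on the Brownian paths whose increments after time $h$ have been multiplied by $-1$. Then $v'=v$ on $[0,h]$, and $(v',-Z_2)$ has the same law as $(v,Z_2)$. By \eqref{eq:stable} and the Cauchy--Schwarz inequality,
\[
\E\langle\psi_v,Z_2\rangle=\tfrac12\,\E\langle\psi_v-\psi_{v'},Z_2\rangle\le C\eta+C'_{h,\eta}\sqrt D .
\]
Now \eqref{eq:redN} and \eqref{eq:taylor} give
\[
J_N-\oV\le-D+C\eps(\sqrt h+\eta)+C'_{h,\eta}\,\eps\sqrt D+C\eps^2
\le C\eps(\sqrt h+\eta)+C''_{h,\eta}\,\eps^2,
\]
with $C$ independent of $h$ and $\eta$. Take the supremum over the controls, divide by $\eps$, and let first $N\to\infty$ and then $h,\eta\to0$. Together with the lower bound of Proposition \ref{prop:easy}, this proves the claim.
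\end{proof}

\begin{corollary}
Let Assumption \ref{ass:dyn} hold, with $b_1$ analytic on $(-d,0]$, and fix the coefficients in item 1 of Assumption \ref{ass:rew}. There is a function $\Psi$ as in item 2 of that assumption with
\[
\limsup_{N\to\infty}\sqrt N\,|V_N-\oV|>0
\]
if and only if $b_1\ne0$ and $T>d$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with Propositions \ref{prop:nodelay} and \ref{prop:short}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Beurling} A. Beurling, \textit{A minimum principle for positive harmonic functions}, Ann. Acad. Sci. Fenn. Ser. A I 372 (1965).

\bibitem{BM} A. Beurling, P. Malliavin, \textit{On Fourier transforms of measures with compact support}, Acta Math. 107 (1962), 291--309.

\bibitem{CD1} L.-P. Chaintron, S. Daudin, \textit{Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton-Jacobi equations}, arXiv:2502.09103.

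\bibitem{CD2} L.-P. Chaintron, S. Daudin, \textit{Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton-Jacobi equations}, arXiv:2506.13255.

\bibitem{CG} M. Cirant, A. Goffi, \textit{Convergence rates for the vanishing viscosity approximation of Hamilton-Jacobi equations: the convex case}, preprint, 2025.

\bibitem{DDJ} S. Daudin, F. Delarue, J. Jackson, \textit{On the optimal rate for the convergence problem in mean field control}, J. Funct. Anal. 287 (2024).

\bibitem{dFGSW} F. de Feo, F. Gozzi, A. \'Swi\c{e}ch, L. Wessels, \textit{Stochastic optimal control of interacting particle systems in Hilbert spaces and applications}, arXiv:2511.21646.

\bibitem{Fleming} W. H. Fleming, \textit{Stochastic control for small noise intensities}, SIAM J. Control 9 (1971), 473--517.

\bibitem{GM} F. Gozzi, C. Marinelli, \textit{Stochastic optimal control of delay equations arising in advertising models}, in Stochastic Partial Differential Equations and Applications VII, Chapman \& Hall/CRC, 2006, 133--148.

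\bibitem{GMS} F. Gozzi, C. Marinelli, S. Savin, \textit{On controlled linear diffusions with delay in a model of optimal advertising under uncertainty with memory effects}, J. Optim. Theory Appl. 142 (2009), 291--321.

\bibitem{GMR} F. Gozzi, F. Masiero, M. Rosestolato, \textit{An optimal advertising model with carryover effect and mean field terms}, arXiv:2402.01015.

\bibitem{JL} J. Jackson, D. Lacker, \textit{Approximately optimal distributed stochastic controls beyond the mean field setting}, Ann. Appl. Probab. 35 (2025).

\bibitem{Koosis} P. Koosis, \textit{The Logarithmic Integral I}, Cambridge University Press, 1988.

\bibitem{LT} M. Lauri\`ere, M. Talbi, \textit{Convergence rates for path-dependent mean field control: from discrete to continuous time}, arXiv:2612.27279.

\bibitem{MNH} J. Mashreghi, F. Nazarov, V. Havin, \textit{Beurling--Malliavin multiplier theorem: the seventh proof}, Algebra i Analiz 17 (2005), no. 5, 3--68.

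\bibitem{Munoz} S. Munoz, \textit{The optimal rate of convergence in mean field control via recoupled shadow flows}, arXiv:2607.11062.

\bibitem{NA} M. Nerlove, K. J. Arrow, \textit{Optimal advertising policy under dynamic conditions}, Economica 29 (1962), 129--142.

\bibitem{QSTY} J. Qian, T. Sprekeler, H. V. Tran, Y. Yu, \textit{Optimal rate of convergence in periodic homogenization of viscous Hamilton-Jacobi equations}, Multiscale Model. Simul. 22 (2024).

\bibitem{RR} M. Ricciardi, M. Rosestolato, \textit{Mean field games incorporating carryover effects: optimizing advertising models}, arXiv:2403.00413.

\bibitem{Sjogren} P. Sj\"ogren, \textit{Weak $L^1$ characterizations of Poisson integrals, Green potentials and $H^p$ spaces}, Trans. Amer. Math. Soc. 233 (1977), 179--196.

\bibitem{Titchmarsh} E. C. Titchmarsh, \textit{The zeros of certain integral functions}, Proc. London Math. Soc. (2) 25 (1926), 283--302.

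\bibitem{VW} M. L. Vidale, H. B. Wolfe, \textit{An operations-research study of sales response to advertising}, Operations Res. 5 (1957), 370--381.

\end{thebibliography}
\end{document}
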